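# Non-Exchangeable Conformal Risk Control on Arbitrary Sequences: Sharp Rates for the λ-Insensitive Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-exchangeable conformal risk control bounds the expected loss by a target $\alpha$ plus a total variation term. For time series this term can equal one, and for the miscoverage loss the method can fail completely. We ask what happens for the $\lambda$-insensitive absolute loss, which Farinhas et al. (2024) use to monitor electricity transfer. We show that the unmodified method then has a guarantee on every bounded sequence: for any nonincreasing weights, the weighted mean square of the incurred losses never exceeds $2\alpha$. We then determine the worst-case average loss. For exponential weights it is asymptotic to $\sqrt{\alpha/(2\log(1/\alpha))}$, a special case of a formula for all log-concave weights. For weights that decay as the lag to the power $-p$, its order is $\alpha^{p/(2p-2)}$ if $p>2$, $\alpha\log(1/\alpha)$ if $p=2$, and $\alpha\log^{1-1/p}(1/\alpha)$ if $1<p<2$. Inverse-square weights therefore keep the exact guarantee on exchangeable data and lose only a logarithmic factor on any stationary process, without mixing assumptions.

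## 1 Introduction

Conformal risk control (CRC; Angelopoulos et al., 2024) calibrates a prediction set so that a monotone loss has expectation at most $\alpha$ on exchangeable data. Building on Barber et al. (2023), Farinhas et al. (2024) extended it to other data by weighting the calibration points. They derive exponential weights from a maximum entropy argument, and apply them to a real time series with the **$\lambda$-insensitive absolute loss**, the distance from the response to the prediction interval.

Their bound is informative when swapping the test point with a calibration point barely changes the joint distribution. Serial dependence can make it vacuous, and no better analysis can repair this for all monotone losses (§2.3). The usual counterexample, however, is a slowly rising sequence that misses each interval by a tiny amount. Such misses cost almost nothing under the $\lambda$-insensitive loss. This suggests a question: **how large can this loss be on the worst sequence, and which weights keep it small?** Our contributions are:

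- We prove a deterministic finite-sample inequality for all nonincreasing weights and monotone Lipschitz losses. It gives risk at most $\sqrt{2\alpha}$ for every stationary process (Theorem 1).
- We find the worst-case loss, with its leading constant, for all log-concave weights, including sliding windows and exponential weights (Theorem 2).
- We give matching upper and lower bounds for every summable power law (Theorem 3). The worst case becomes nearly linear in $\alpha$ exactly at inverse-square decay (Table 1).

Our probabilistic statements use only the following assumption.

> **Definition 1 (Stationary sequence).** A random sequence $(V_t)_{t\ge1}$ is stationary if $(V_{t+1})_{t\ge1}$ has the same distribution. Neither mixing nor ergodicity is required.

**Table 1.** Worst-case $\lambda$-insensitive loss as $\alpha\to0$, under the conditions of Theorems 2 and 3. The last column evaluates the bound of Farinhas et al. (2024) under a slow drift of size $\delta$ (§3.2).

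| Weight at lag $u$ | Worst-case loss (this paper) | Gap under slow drift |
|---|---|---|
| $\mathbf 1\{u\le n\}$ | $\sim\sqrt{\alpha/2}$ | $O(\delta)$ |
| $\rho^u$ | $\sim\sqrt{\alpha/(2\log(1/\alpha))}$ | $O(\delta)$ |
| $(1+u/h)^{-p}$, $p>2$ | $\asymp\alpha^{p/(2p-2)}$ | $O(\delta)$ |
| $(1+u/h)^{-2}$ | $\asymp\alpha\log(1/\alpha)$ | $O(\delta\log(1/\delta))$ |
| $(1+u/h)^{-p}$, $1<p<2$ | $\asymp\alpha\log^{1-1/p}(1/\alpha)$ | $O(\delta^{p-1})$ |

## 2 Background

### 2.1 Non-exchangeable conformal risk control

Observation $t$ determines a nonincreasing loss $L_t:[0,1]\to[0,1]$ with $L_t(1)=0$. We index the weights by lag and assume throughout that
$$1=w_0\ge w_1\ge w_2\ge\dots\ge0 .$$
Write $W_t=\sum_{u=0}^{t-1}w_u$ and $W=\sum_{u\ge0}w_u$. For $\alpha\in(0,1)$, the rule of Farinhas et al. (2024) selects
$$\hat\lambda_t=\min\Big\{\lambda\in[0,1]:\ 1+\sum_{i<t}w_{t-i}L_i(\lambda)\le\alpha W_t\Big\},\tag{1}$$
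with $\hat\lambda_t=1$ if no $\lambda$ is feasible. We denote the **incurred loss** by $\ell_t=L_t(\hat\lambda_t)$. Unit weights give standard CRC.

Let $Z$ be the first $n+1$ observations, and let $Z^i$ be $Z$ with entries $i$ and $n+1$ swapped. Theorem 1 of Farinhas et al. (2024) states that
$$\mathbb E[\ell_{n+1}]\le\alpha+\frac1{W_{n+1}}\sum_{i=1}^n w_{n+1-i}\,d_{\mathrm{TV}}(Z,Z^i).\tag{2}$$

### 2.2 The λ-insensitive loss

Let $s_t\in[0,1]$ be the absolute residual of a prediction. An interval of half-width $\lambda$ around that prediction has loss
$$L_t(\lambda)=(s_t-\lambda)_+ .$$
The predictor may change over time, provided that each residual is recorded once and not recomputed. For residuals in $[0,B]$, replace $\alpha$ by $\alpha/B$ below and multiply the losses by $B$.

We call a loss **admissible** if it is nonincreasing, is 1-Lipschitz on $[0,1]$, and vanishes at $1$. The $\lambda$-insensitive loss is admissible and convex.

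### 2.3 Failure for the miscoverage loss

Let $s_t$ be the fractional part of $U+t\xi$, with $U$ uniform on $[0,1]$ and $\xi$ irrational. This sequence is stationary, but every distance in (2) equals one.

For the miscoverage loss $\mathbf 1\{s_t>\lambda\}$, the rule itself can fail. Suppose $1<\alpha W<\infty$ and repeat the run $1/P,2/P,\dots,1$. At position $i$ of a run, the level $(i-1)/P$ is feasible whenever $1+\sum_{u\ge i}w_u\le\alpha W_t$. So the rule eventually misses all but a bounded number of points in each run, and its average loss tends to one as $P\to\infty$.

## 3 Risk control on arbitrary sequences

For the $\lambda$-insensitive loss, define the **worst-case loss**
$$\mathcal R(w,\alpha)=\sup_{s_1,s_2,\ldots\in[0,1]}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\ell_t .$$
All our upper bounds use a single consequence of (1). For every time $v$,
$$\sum_{t\le v}w_{v-t}L_t(y)\le\alpha W_v\qquad\text{for all }y\in[\hat\lambda_v,1].\tag{3}$$
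If (1) has a feasible point, this follows from monotonicity and $L_v\le1$. Otherwise $y=1$ and the sum vanishes.

### 3.1 Formal guarantees

Our first lemma, proved in App. A, identifies $\mathcal R$ with the worst stationary value of the risk in (2).

> **Lemma 1.** If $w_u=0$ for $u>n$, then $\mathcal R(w,\alpha)$ is the supremum of $\mathbb E[\ell_{n+1}]$ over all stationary residual sequences.

Next we state the general inequality, also proved in App. A.

> **Theorem 1 (Any weights).** For every sequence of admissible losses and every $T\ge1$,
> $$\frac1{W_T}\sum_{t=1}^Tw_{T-t}\,\ell_t^2\le2\alpha .\tag{4}$$
> If the losses are stationary, then $\mathbb E[\ell_{n+1}^2]\le2\alpha$, and hence $\mathbb E[\ell_{n+1}]\le\sqrt{2\alpha}$, for every $n$.

The constant in (4) is optimal (§4.1). The worst-case mean loss depends further on how long the weights remember a large residual.

> **Theorem 2 (Log-concave weights).** Suppose $W<\infty$ and $w_u^2\ge w_{u-1}w_{u+1}$ for all $u\ge1$. Let $\tau=\max\{u:w_u\ge\alpha\}$. As $\alpha\to0$ and $\alpha W\to\infty$, uniformly over such weights,
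> $$\mathcal R(w,\alpha)=(1+o(1))\sqrt{\frac{\alpha W}{2\tau}} .$$

A sliding window has $\tau=W-1$, and exponential weights have $\tau\sim W\log(1/\alpha)$. This gives the first two rows of Table 1. Some lower bound on $\alpha W$ is necessary, since (1) always returns $1$ when $\alpha W<1$.

We now state our main result.

> **Theorem 3 (Power-law weights).** For each $p>1$ there is $\alpha_p>0$ with the following property. Let $\alpha\le\alpha_p$, let $h$ be a positive integer, and let $h/\alpha\le n\le\infty$. Set $w_u=(1+u/h)^{-p}\,\mathbf 1\{u\le n\}$, and suppose $\alpha W\ge2$. Then
> $$\mathcal R(w,\alpha)\asymp\begin{cases}\alpha\log^{1-1/p}(1/\alpha),&1<p<2,\\ \alpha\log(1/\alpha),&p=2,\\ \alpha^{p/(2p-2)},&p>2,\end{cases}$$
> with implied constants that depend only on $p$.

The upper bounds in Theorems 2 and 3 hold for **all convex admissible losses**, and are proved in that generality in Apps. B–D. The lower bounds are proved in §4.

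The idea is that the loss can stay well above $\alpha$ only while the threshold is climbing. The threshold is bounded, so it must come down again. By convexity, earlier losses become large when evaluated at the lower threshold, and the descent has to wait until their weights have decayed. We compare the loss collected during a climb with this waiting time, at each time scale.

For $p\ne2$, one scale dominates. For $p=2$, about $\log(1/\alpha)$ scales contribute equally, which explains why the power of the logarithm jumps from nearly $1/2$ to $1$.

The last result, proved in App. E, marks two limits of Theorem 3.

> **Proposition 1.**
>
> (a) Under the conditions of Theorem 3, the worst-case loss over all admissible losses, convex or not, has order $\alpha^{p/(2p-1)}$.
>
> (b) Fix a nonincreasing $\phi\ge0$ with $\phi(0)=1$ and $0<\int_0^\infty\phi<\infty$. Let $w_u=\phi(u/h)$, where $h$ is a positive integer such that $\alpha W\ge2$. Then $\mathcal R(w,\alpha)/\alpha\to\infty$ as $\alpha\to0$.

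Thus the transition at $p=2$ needs convexity, and no fixed integrable profile achieves a constant factor.

### 3.2 How to choose weights

Suppose we want the average loss to be at most a small $\alpha_0$ on every sequence. In the regime of Theorem 2, exponential weights must be run at a level of about $4\alpha_0^2\log(1/\alpha_0)$. By Theorem 3, inverse-square weights can be run at a level of order $\alpha_0/\log(1/\alpha_0)$. On exchangeable data, both keep the exact guarantee given by (2).

Heavier tails have a cost under slow drift. Suppose that the swap distance at lag $u$ is at most $\epsilon u$, and put $\delta=\epsilon W\le1/2$. With an unlimited history, the gap in (2) is at most
$$\frac1W\sum_uw_u\min\{1,\epsilon u\}.$$
Comparing this sum with an integral gives the last column of Table 1. Among the weights in the table, only
$$w_u=(1+u/h)^{-2}$$
makes both the drift bound and the worst-case loss linear up to a logarithm.

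## 4 Worst-case sequences

We prove the lower bounds with three explicit constructions. Write $a=\alpha W$. If a level $y\le s_t$ is feasible in (1), then $\ell_t\ge s_t-y$. Since $W_t\to W$, it suffices to bound the left side of the constraint in (1) by a fixed number smaller than $a$.

### 4.1 A repeated ramp

Consider the weights of Theorem 2. Log-concavity and $w_0=1$ imply that $w_{u+k}\le w_uw_k$ and that $w_u^{1/u}$ is nonincreasing. Hence
$$W-u\le\sum_{k\ge u}w_k\le w_uW,\qquad w_u\ge\alpha^{u/\tau}\ \ (u\le\tau),\qquad w_u\le\alpha^{u/(\tau+1)}\ \ (u>\tau).\tag{5}$$
Taking $u=\tau+1$ in the first relation and summing the second gives
$$(1-\alpha)W-1\le\tau\le\frac{W\log(1/\alpha)}{1-\alpha}.\tag{6}$$

Fix $\eta\in(0,1)$. Repeat the ramp $1/\tau,2/\tau,\dots,1$ followed by $\lceil(1+\eta)(\tau+1)\rceil$ zeros. Put $\gamma=\sqrt{2(1-\eta)a/\tau}$, which tends to zero by (6).

At a time with $s_t\ge\gamma$, consider the level $s_t-\gamma$. Earlier ramps contribute at most $\alpha^{1+\eta}W=\alpha^\eta a$ to (1), by (5). The current ramp contributes at most
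$$\sum_{u\ge1}(\gamma-u/\tau)_+\le\tau\gamma^2/2=(1-\eta)a .$$
Once $1/a+\alpha^\eta<\eta$, this level is feasible for all large $t$. At least $(1-\gamma)\tau$ times in each period then have loss at least $\gamma$, so
$$\mathcal R(w,\alpha)\ge\frac{1-o(1)}{2+\eta}\sqrt{\frac{2(1-\eta)a}{\tau}} .$$
Letting $\eta\to0$ proves the lower bound in Theorem 2.

For a sliding window, the left side of (4) at the end of a ramp is at least $(1-o(1))\,2(1-\eta)\alpha$. So the constant in (4) is optimal.

### 4.2 A repeated ladder

Now consider the weights of Theorem 3, for which $W\asymp h$. Put $b=a/100$, so that $b\ge1/50$ and $b/h\asymp\alpha$.

A **ladder** is specified by levels $0\le y_0<\dots<y_N\le1$ with increments at most $1/50$. It consists of $N$ consecutive rungs, where rung $i$ is $\lceil b/(y_i-y_{i-1})\rceil$ residuals equal to $y_i$. The length of a rung times its increment lies in $[b,2b]$. The **mass** of a ladder is the sum of its residuals.

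Suppose that, throughout a ladder, the observations preceding it contribute at most $25b$ to (1) at level $y_0$. During rung $i$, the left side of the constraint at level $y_{i-1}$ is then at most $1+25b+2b\le77b<a$. If the ladder starts late enough, it therefore incurs total loss at least $Nb$.

In particular, repeat a ladder of mass $Q$ and length $D$, with $Mh$ zeros between copies. Then
$$Q\sum_{k\ge1}w_{kMh}\le25b\quad\Longrightarrow\quad\mathcal R(w,\alpha)\ge\frac{Nb}{D+Mh}.\tag{7}$$
The sum of weights here is at most $\zeta(p)M^{-p}$, where $\zeta(p)=\sum_{k\ge1}k^{-p}$.

**The case $p<2$.** Take the geometric ladder $y_i=2^{i-N-6}$. It has $Q\le4bN$ and $D\le b2^{N+8}$. Choose the largest $N$ with $b2^{N+8}\le h$, so that $N\asymp\log(1/\alpha)$. With $M=\lceil(\zeta(p)N)^{1/p}\rceil$, (7) gives $\mathcal R\gtrsim\alpha N^{1-1/p}$.

**The case $p>2$.** Take the arithmetic ladder $y_i=i/N$ with $N=\lceil\alpha^{-p/(2p-2)}\rceil$. It has $Q\le D\le2bN^2$. With $M=\lceil(\zeta(p)N^2)^{1/p}\rceil$, we have $Mh\asymp bN^{2/p}/\alpha\asymp bN^2$. So (7) gives $\mathcal R\gtrsim1/N$.

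### 4.3 Nested ladders

For $p=2$ we interleave ladders of many sizes. Let $K$ be the largest integer with $2b\cdot128^K\le h$, so that $K\asymp\log(1/\alpha)$. For $2\le j\le K$, the ladder of **type $j$** has levels
$$y_i=2^{-j}(1+i\,8^{-j}),\qquad0\le i\le8^j .$$
Its length is at most $2b\cdot128^j\le h$, and its mass is at most $4b\cdot64^j$.

Divide time into slots of length $h$, numbered from $1$. Place a ladder of type $j$ in slot $8^jq$ whenever
$$(-q\bmod8^r)\ge2^r\qquad\text{for all }1\le r\le K-j,\tag{8}$$
where residues are taken in $\{0,\dots,8^r-1\}$. Set all other residuals to zero. For $j<K$, condition (8) forces $8\nmid q$, so no slot is used twice. The integers $q$ satisfying (8) have density at least $1-\sum_{r\ge1}4^{-r}=2/3$.

Consider a ladder of type $k$, whose base level is $2^{-k}$. Ladders of type $j>k$ contribute nothing at that level. An earlier ladder of type $j\le k$ lies $8^jd$ slots back, for an integer $d\ge1$. The current slot is a multiple of $8^k$, so (8) gives $d\ge2^{k-j}$.

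The residuals of that earlier ladder have lag at least $(8^jd-1)h$, and hence weight at most $(8^jd)^{-2}$. The total contribution of all earlier ladders is thus at most
$$4b\sum_{r\ge0}\ \sum_{d\ge2^r}d^{-2}\le4b\sum_{r\ge0}2^{1-r}=16b .$$

By §4.2, every sufficiently late ladder of type $k$ incurs loss at least $8^kb$. Each type therefore adds at least $2b/(3h)$ to the average loss, and
$$\mathcal R(w,\alpha)\ge\frac{2(K-1)b}{3h}\asymp\alpha\log(1/\alpha).$$

## 5 Related work

The rule (1), the bound (2) and the pairing of exponential weights with the $\lambda$-insensitive loss are due to Farinhas et al. (2024), who combine the methods of Barber et al. (2023) and Angelopoulos et al. (2024). The loss comes from support vector regression (Vapnik, 1999).

Other analyses of conformal calibration for time series restrict or quantify the dependence. They use mixing (Oliveira et al., 2024; Lee & Matni, 2024; Halkiewicz, 2026), switch coefficients (Barber & Pananjady, 2025), or functional dependence measures (Zhai et al., 2026). These results give risk or miscoverage near $\alpha$ under weak dependence, but they are not uniform over stationary processes. We know of no earlier nontrivial bound for (1) that is. Lipschitz losses also appear in Angelopoulos (2026), where they help to remove monotonicity on exchangeable data.

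Long-run control at level $\alpha$ on arbitrary sequences is known for algorithms that adjust a parameter using their own past errors (Gibbs & Candès, 2021; Feldman et al., 2023). Gui et al. (2026) study the cost of enforcing such guarantees. The rule (1) uses no such feedback, and our results measure how much protection its weights alone provide.

Two standard devices enter our proofs: making a periodic sequence stationary with a random phase, and bounding a sum at the last time a constraint holds.

## 6 Conclusions

With the $\lambda$-insensitive loss, non-exchangeable conformal risk control has a guarantee on every bounded sequence. Its strength depends on the tail of the weights. Exponential weights allow a loss of nearly $\sqrt\alpha$, whereas inverse-square weights allow only order $\alpha\log(1/\alpha)$.

Theorems 2 and 3 concern small $\alpha$, and we have not optimized the constants in Theorem 3. Our results also treat past residuals as fixed. They do not cover recomputing calibration residuals after each refit, as in the experimental protocol of Farinhas et al. (2024).

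## A Proofs of Lemma 1 and Theorem 1

**Lemma 1.** For $t\ge n+1$, the loss $\ell_t$ is a fixed function of $(s_{t-n},\dots,s_t)$. For a stationary sequence, the reverse Fatou lemma therefore gives
$$\mathbb E[\ell_{n+1}]=\lim_{T\to\infty}\mathbb E\Big[\frac1T\sum_{t\le T}\ell_t\Big]\le\mathcal R(w,\alpha).$$
Conversely, take any deterministic sequence, repeat its first $T$ terms periodically, and choose a uniform random phase. The result is stationary. Its risk is at least $T^{-1}\sum_{t=n+1}^T\ell_t$, computed on the original sequence. Take the limit superior in $T$. ∎

**Theorem 1.** For every $y\in[0,1]$,
$$\sum_{t\le T}w_{T-t}L_t(y)\,\mathbf 1\{\hat\lambda_t\le y\}\le\alpha W_T.\tag{9}$$
This is trivial if no indicator is nonzero. Otherwise, let $v\le T$ be the last time with $\hat\lambda_v\le y$, and combine (3) with $w_{T-t}\le w_{v-t}$ and $W_v\le W_T$.

Admissibility gives $\ell_t\le1-\hat\lambda_t$, and $L_t(y)\ge\ell_t-(y-\hat\lambda_t)$ for $y\ge\hat\lambda_t$. Hence $\int_{\hat\lambda_t}^1L_t(y)\,dy\ge\ell_t^2/2$. Integrating (9) over $[0,1]$ proves (4).

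For stationary losses, set $w_u=0$ for $u>n$, which does not change $\ell_{n+1}$. Then $\ell_{n+1},\dots,\ell_{2n+1}$ are identically distributed. Take expectations in (4) with $T=2n+1$. ∎

## B Ascending sets and return times

In Apps. B–D the losses are convex and admissible, and $a=\alpha W<\infty$. The **rate** of a set $E$ of times is $\limsup_T T^{-1}\sum_{t\in E,\,t\le T}\ell_t$. Fix $\eta\in(0,1/2]$ and an integer $\theta\ge1$ with $w_\theta>0$, and put $c=a/w_\theta$.

Call $t$ **active** if $\ell_t>0$. For such $t$, let $-g_t$ be the right derivative of $L_t$ at $\hat\lambda_t$, and define the tangent line
$$H_t(y)=\ell_t-g_t(y-\hat\lambda_t),\qquad y\in\mathbb R.$$
Convexity gives $H_t\le L_t$ on $[0,1]$. Together with admissibility, this implies $0<g_t\le1$ and $\hat\lambda_t+\ell_t/g_t\le1$. Set
$$\mu_t=\hat\lambda_t+(1-\eta)\ell_t/g_t,\qquad I_t=[\hat\lambda_t,\mu_t]\subseteq[0,1].$$
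Then
$$H_t(y)\ge\eta\ell_t\ \text{ for }y\le\mu_t,\qquad\int_{I_t}H_t(y)\,dy=\frac{(1-\eta^2)\ell_t^2}{2g_t}.\tag{10}$$

A finite set $F$ of active times is **ascending** if $\hat\lambda_{t'}>\mu_t$ whenever $t,t'\in F$ and $t'\ge t+\theta$.

> **Lemma 2.** Let $F$ be ascending.
>
> (a) We have $\sum_{t\in F}\ell_t\le\sqrt{2c|F|/(1-\eta^2)}$.
>
> (b) If $z<y_-\le y_+$ and $\mu_t\in[y_-,y_+]$ for all $t\in F$, then
> $$\sum_{t\in F}\ell_t\le\frac c\eta+\Big(3c\,\log\Big(\frac{y_+-z}{y_--z}\Big)\sum_{t\in F}H_t(z)\Big)^{1/2}.$$

*Proof.* Fix a level $y$. Any two times $t\in F$ with $y\in I_t$ differ by less than $\theta$. Applying (3) at the last of them gives
$$\sum_{t\in F}H_t(y)\,\mathbf 1\{y\in I_t\}\le c.\tag{11}$$
Integrating over $[0,1]$ and using (10) gives $\sum_F\ell_t^2\le2c/(1-\eta^2)$. Part (a) follows by Cauchy–Schwarz.

For (b), the times with $\hat\lambda_t\le y_-$ have $y_-\in I_t$. By (10) and (11), their total loss is at most $c/\eta$.

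Let $F'$ be the remaining times, for which $I_t\subseteq[y_-,y_+]$. For $y\in I_t$ we have $g_t(y-z)=H_t(z)-H_t(y)\le H_t(z)$. So (10) gives
$$\int_{I_t}\frac{H_t(y)}{y-z}\,dy\ge\frac{(1-\eta^2)\ell_t^2}{2H_t(z)}\ge\frac{\ell_t^2}{3H_t(z)}.$$
Integrating (11) against $dy/(y-z)$ over $[y_-,y_+]$ now yields
$$\sum_{t\in F'}\frac{\ell_t^2}{H_t(z)}\le3c\log\frac{y_+-z}{y_--z}.$$
Since $H_t(z)>0$ for all $t\in F$, Cauchy–Schwarz completes the proof. ∎

The **return time** of an active time $t$ is
$$\sigma_t=\min\{u\ge\theta:\hat\lambda_{t+u}\le\mu_t\},$$
with $\sigma_t=\infty$ if there is no such $u$.

> **Lemma 3.** Let $F$ be a nonempty set of active times inside a block of $\theta$ consecutive times, with $\sigma_t\le G$ for all $t\in F$. Put $y_-=\min_{t\in F}\mu_t$. Then $F$ is ascending, and $w_{G+\theta}\sum_{t\in F}H_t(y_-)\le a$.

*Proof.* No two elements of $F$ differ by $\theta$ or more, so $F$ is ascending. Let $t_*$ attain the minimum, and put $v=t_*+\sigma_{t_*}$. Then $\hat\lambda_v\le y_-$, and $0<v-t<G+\theta$ for all $t\in F$. Apply (3). ∎

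## C Proof of Theorem 2

By §4.1, only the upper bound remains. Fix $\eta\in(0,1/8)$ and set
$$\theta=\lfloor\eta W\rfloor,\qquad G=\lfloor(1-\eta)\tau\rfloor-\theta,\qquad G'=G-2\theta .$$
By (5) and (6),
$$c\le\frac a{1-\eta},\qquad w_{G+\theta}\ge\alpha^{1-\eta},\qquad G'\ge(1-4\eta-o(1))\tau .$$
Call an active time **fast** if $\sigma_t\le G$, and **slow** otherwise.

**Fast times.** Partition time into blocks of length $\theta$. Let $F$ be the set of fast times in one block, and suppose it is nonempty. Lemma 3 gives $\sum_FH_t(y_-)\le\alpha^\eta W$. For $z=y_--\alpha$, it follows that
$$\sum_{t\in F}H_t(z)\le\alpha^\eta W+\alpha\theta\le2\alpha^\eta W .$$
Apply Lemma 2(b) with $y_+=1$ and divide by $\theta$. The fast times have rate
$$O_\eta\Big(\alpha+\sqrt{\alpha^{1+\eta}\log(2/\alpha)}\Big).$$
By the upper bound in (6), this is $o(\sqrt{a/\tau})$.

**Slow times.** Split the slow times up to $T$ into maximal runs in which consecutive elements differ by at most $G'$. We claim that each run is ascending.

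Let $t,t'$ belong to one run, with $t'-t\ge\theta$, and argue by induction on $t'-t$. If $t'-t\le G$, then $\hat\lambda_{t'}>\mu_t$ because $t$ is slow. Otherwise, let $t''$ be the first element of the run with $t''\ge t+\theta$. Then $t''<t+\theta+G'=t+G-\theta$, so $t'-t''>\theta$. The induction hypothesis gives
$$\hat\lambda_{t'}>\mu_{t''}\ge\hat\lambda_{t''}>\mu_t ,$$
which proves the claim.

By Lemma 2(a) and $2\sqrt{|F|G'}\le|F|+G'$, each run $F$ satisfies
$$\sum_{t\in F}\ell_t\le(|F|+G')\sqrt{\frac{c}{2(1-\eta^2)G'}} .$$
At least $G'$ times separate consecutive runs, so the numbers $|F|+G'$ sum to at most $T+G'$. The slow times therefore have rate at most
$$\sqrt{\frac{a}{2(1-\eta)(1-\eta^2)(1-4\eta-o(1))\,\tau}} .$$
All the estimates are uniform in the weights and the losses. Add the two rates and let $\eta\to0$. ∎

## D Proof of Theorem 3

By §4.2 and §4.3, only the upper bounds remain. Implied constants depend only on $p$. Take $\eta=1/2$ and $\theta=h$, so that $c\asymp a\asymp\alpha h$. Put $h_j=2^jh$, and let $J$ be the largest integer with $2^{J+1}\le1/\alpha$. Then $h_{J+1}\le n$, and we may assume $J\ge4$.

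**Very short and very long returns.** By Lemma 3 and (10), the times with $\sigma_t<h_2$ have total loss $O(a)$ in each block of length $h$. Their rate is $O(\alpha)$.

The times with $\sigma_t\ge h_J$ in a block of length $h_J$ form an ascending set. By Lemma 2(a), their rate is $O(\sqrt{a/h_J})=O(\alpha)$.

**Intermediate returns.** For a reference time $v$ and $2\le j\le J-1$, define
$$F_j=\{t\text{ active}:\ h_j\le\sigma_t<h_{j+1},\ \ h_{j-2}<v-t\le h_{j-1}\},\qquad S_j=\sum_{t\in F_j}\ell_t .$$
A time with $h_j\le\sigma_t<h_{j+1}$ belongs to $F_j$ for exactly $h_j/4$ values of $v$. Averaging over $v$ shows that the remaining active times have rate at most
$$4\sup_v\sum_{j=2}^{J-1}\frac{S_j}{h_j}.\tag{12}$$

Fix $v$, and consider the future minima
$$m_k=\min\{\hat\lambda_i:\ v\le i<v+h_k\},$$
which are nonincreasing in $k$. We need three facts.

First, $F_j$ is ascending, because its elements differ by less than their return times.

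Second, every $t\in F_j$ satisfies
$$m_{j+1}\le\mu_t<m_{j-1}.\tag{13}$$
The left inequality holds because $v\le t+\sigma_t<v+h_{j+1}$. The right one holds because every $i\in[v,v+h_{j-1})$ satisfies $h\le i-t<h_j\le\sigma_t$.

Third, for $j+1\le k\le J$,
$$\sum_{t\in F_j}H_t(m_k)\lesssim a\,2^{kp}.\tag{14}$$
To see this, apply (3) at a time attaining $m_k$. The elements of $F_j$ then have lags at most $h_{k+1}\le n$, and hence weights at least $(1+2^{k+1})^{-p}$.

Combining (10), (13) and (14) with $k=j+1$ gives
$$S_j/h_j\lesssim\alpha\,2^{j(p-1)}.\tag{15}$$
For a second bound, put $\delta_j=\alpha2^{j(p-1)}$ and $z=m_{j+1}-\delta_j$. Since $g_t\le1$, (14) gives
$$\sum_{t\in F_j}H_t(z)\lesssim a2^{jp}+h_j\delta_j\lesssim a2^{jp}.$$
Lemma 2(b), with $y_-=m_{j+1}$ and $y_+=1$, then yields
$$S_j/h_j\lesssim\alpha2^{-j}+\alpha\,2^{j(p/2-1)}\sqrt{\log(1+1/\delta_j)} .\tag{16}$$

**The case $1<p<2$.** Use (15) when $2^{jp}\le\log(2/\alpha)$. For the other $j$, use (16) and $\log(1+1/\delta_j)\le\log(2/\alpha)$. The resulting sums are geometric, and their total is $O(\alpha\log^{1-1/p}(1/\alpha))$.

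**The case $p>2$.** Put $\kappa=(p-2)/(2p-2)\in(0,1/2)$. The last term in (16) equals
$$\alpha^{1-\kappa}\,\delta_j^{\kappa}\sqrt{\log(1+1/\delta_j)}\ \lesssim\ \alpha^{1-\kappa}\min\{\delta_j^{\kappa/2},\ \delta_j^{\kappa-1/2}\}.$$
The $\delta_j$ form a geometric sequence, so these minima have a bounded sum. Thus (12) is $O(\alpha^{1-\kappa})=O(\alpha^{p/(2p-2)})$.

**The case $p=2$.** Summing (16) would give only $\alpha\log^{3/2}(1/\alpha)$. We instead choose $z$ so that the logarithms telescope. For $1\le j\le J$, define
$$r_j=\alpha+\max_{j\le k\le J}4^{j-k}(m_j-m_k)\in[\alpha,2].$$

Fix $2\le j\le J-1$, and let $\Gamma=\sum_{t\in F_j}g_t\le h_j$. By (10) and (13), $H_t(m_{j+1})\ge0$ for $t\in F_j$. Hence $H_t(m_k)\ge g_t(m_{j+1}-m_k)$, and (14) gives
$$\Gamma\,(m_{j+1}-m_k)\lesssim a4^k\qquad(j+1\le k\le J).$$
It follows that $\Gamma r_{j+1}\lesssim\alpha h_j+a4^j\lesssim a4^j$. For $z=m_{j+1}-r_{j+1}$, we obtain
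$$\sum_{t\in F_j}H_t(z)=\sum_{t\in F_j}H_t(m_{j+1})+\Gamma r_{j+1}\lesssim a4^j .$$

By (13), we may apply Lemma 2(b) with $y_-=m_{j+1}$ and $y_+=m_{j-1}$. The definition of $r_{j-1}$ gives both $m_{j-1}-m_{j+1}\le16r_{j-1}$ and $r_{j+1}\le16r_{j-1}$. So $y_+-z\le32r_{j-1}$, and
$$S_j/h_j\lesssim\alpha2^{-j}+\alpha\sqrt{q_j},\qquad\text{where } q_j=\log\frac{32\,r_{j-1}}{r_{j+1}}\ge0 .$$
Finally,
$$\sum_{j=2}^{J-1}q_j=(J-2)\log32+\log\frac{r_1r_2}{r_{J-1}r_J}\lesssim\log(1/\alpha).$$
By Cauchy–Schwarz, $\sum_j\sqrt{q_j}\le(J\sum_jq_j)^{1/2}\lesssim\log(1/\alpha)$. Thus (12) is $O(\alpha\log(1/\alpha))$. ∎

## E Proof of Proposition 1

**Part (a).** For a general admissible loss, set $g_t=1$ and replace the tangent line by $H_t(y)=\ell_t-(y-\hat\lambda_t)_+$. We still have $H_t\le L_t$, $I_t\subseteq[0,1]$ and (10). These are the only properties used in Lemma 2(a), Lemma 3 and App. D up to (15). Hence
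$$S_j/h_j\lesssim\min\{\alpha2^{j(p-1)},\ \sqrt{\alpha2^{-j}}\}.$$
Splitting the sum at $2^j=\alpha^{-1/(2p-1)}$ gives the upper bound.

For the lower bound, take the arithmetic ladder of §4.2 with $N=\lceil\alpha^{-p/(2p-1)}\rceil$, and use the loss $\min\{(s_t-\lambda)_+,1/N\}$. The loss of rung $i$ at level $y_{i-1}$ is unchanged. A whole ladder now has total loss at most $2bN$ at any fixed level, so (7) holds with $Q=2bN$. For $M=\lceil(\zeta(p)N)^{1/p}\rceil$ we have $Mh\asymp bN^2$, and the average loss is at least of order $1/N$.

**Part (b).** Here $W\asymp h$, with constants depending on $\phi$, and (7) still holds. The geometric ladder of §4.2 has $D\le h$ and $Q\le4bN$, with $N\to\infty$ as $\alpha\to0$.

Fix $\varepsilon>0$ and put $M=\lceil\varepsilon N\rceil$. Since $\phi$ is nonincreasing,
$$Q\sum_{k\ge1}\phi(kM)\le4bN\cdot\frac2M\int_{M/2}^\infty\phi\le\frac{8b}{\varepsilon}\int_{M/2}^\infty\phi .$$
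This is at most $25b$ for small $\alpha$. So (7) gives $\mathcal R\ge Nb/((M+1)h)\gtrsim\alpha/\varepsilon$, with a constant depending only on $\phi$. As $\varepsilon$ was arbitrary, $\mathcal R/\alpha\to\infty$. ∎
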